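\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ran}{\mathrm{range}}
\newcommand{\los}{\mathrm{loss}}
\newcommand{\slos}{\mathrm{scaled\_loss}}

\begin{document}

\title{Robust Robust Optimization for Low-Order Functions of Independent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An objective is maximized over an arbitrary compact set after each of its
independent data items has been redrawn with probability $\eps$, ties being
broken without knowledge of the true data. If the objective is a sum of terms
that each involve at most $d$ items, we show that the loss in true value, as a
fraction of the true range, has mean at most $15d\sqrt{\eps}$ and exceeds $t$
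with probability at most $K_d\sqrt{\eps/t}$, where $K_d$ depends only on $d$.
No symmetry, moment or convexity assumption is needed. The first bound has
optimal order in $d$ and $\eps$, and the second in $\eps$ and $t$.
\end{abstract}

\section{Introduction}

A decision maker who optimizes with slightly wrong data gives up part of the
true objective value. We ask how large that part can be when nothing is known
about the feasible region or about the distributions of the individual data
items. Following Gancarova and Todd \cite{GT}, we measure it by the
\emph{scaled loss}: the shortfall from the true optimum, divided by the range
of the true objective.

Two model cases show what to expect. Let the true and nominal objectives be
linear functions on the plane whose directions differ by an angle $\alpha$, and
put $\eps:=1-\cos\alpha$. Over a disc, the scaled loss is always $\eps/2$. Over
a randomly oriented segment it is usually $0$, but with probability
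$\alpha/\pi$, which is of order $\sqrt\eps$, it is $1$. So the most we can hope
for in general is a loss of order $\eps$ typically and of order $\sqrt\eps$ in
the mean.

We prove that both hold far beyond linear objectives. Let the data be
independent, with arbitrary distributions, and let each item be redrawn with
probability $\eps$. Let the objective be a sum of terms, continuous in the
decision, that each involve at most $d$ items. Then, for every compact feasible
region and every tie-breaking rule that sees only the nominal objective,
\begin{equation}\label{main}
E\,\slos\le 15\,d\sqrt\eps,\qquad P(\slos>t)\le K_d\sqrt{\eps/t}.
\end{equation}
The second bound says that with probability at least $1-\delta$ the scaled loss
is at most $K_d^2\eps/\delta^2$. The same bounds hold if the objective is a
polynomial of degree $d$ in Gaussian data and every item is perturbed slightly,
with correlation $1-\eps$ between old and new values. The first bound is optimal
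up to an absolute constant, and the second up to the value of $K_d$.

Robust optimization \cite{BEN} alters the problem to guard against errors. In
contrast, \cite{GT} studies the unaltered problem and shows that the expected
loss divided by the expected range is exactly $\eps/2$, for linear objectives
with Gaussian or other symmetric coefficients. That paper names three
limitations: it does not control the scaled loss itself, it excludes positive
weights, and it says little about nonlinear objectives. The bounds (\ref{main})
address all three. In related work, Chatterjee and Ray \cite{CR} study how the
optimal solutions of random problems cluster when small parts of the data are
redrawn, and Soloff, Barber and Willett \cite{SBW} obtain assumption-free
stability by modifying the algorithm.

When the feasible region has two points, the expected scaled loss is the noise
sensitivity of a polynomial threshold function. In that case the order
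$d\sqrt\eps$ is due to Peres \cite{Peres} for random signs and $d=1$, and to
Kane \cite{Kane1} for Gaussian data. For random signs and all $d$ it was
obtained by OpenAI \cite{OAI}, in the recent proof of the asymptotic
Gotsman--Linial conjecture \cite{GL}. Our first bound extends these theorems
from two feasible points to all compact regions, at the cost of an absolute
constant. We use Peres's random blocks, and a matrix and a lemma from
\cite{OAI}. The new ingredients are a pointwise inequality that allows a
different polynomial at each vertex of the cube (Lemma \ref{point}), and two
recursions over scales that lead from the mean to the tail (Propositions
\ref{rangeprop} and \ref{tailprop}).

Section 2 sets up the models and gives the examples showing optimality. Sections
3 and 4 prove the two bounds in (\ref{main}). Section 5 comments on the
hypotheses and gives two applications.

\section{Definitions and Worst-Case Results}

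Let $C$ be a nonempty compact metric space. An \emph{objective} is a continuous
function $w:C\to\R$; we write $\max(w)$ and $\min(w)$ for its extreme values and
$\ran(w)$ for their difference. Fix any measurable rule that assigns to each
objective $v$ a maximizer $x_v$.

\begin{definition}
For a nominal objective $v$ and a true objective $w$, let
\[
\los(v,w):=\max(w)-w(x_v),\qquad \slos(v,w):=\frac{\los(v,w)}{\ran(w)},
\]
where $0/0:=0$.
\end{definition}

In \cite{GT} the worst maximizer of $v$ is used instead. For linear objectives
whose coefficient vector has a density, the maximizer is almost surely unique
and the two definitions agree. We return to ties in Section 5.

We consider two ways to generate $(v,w)$. Throughout, $d\ge1$ is an integer and
$0<\eps<1$.

\begin{definition}
In the \emph{resampling model of order $d$}, the data $z=(z_1,\dots,z_n)$ are
independent random elements of arbitrary measurable spaces. We obtain $z'$ by
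replacing each $z_i$, independently with probability $\eps$, by an independent
copy. The objectives are $w:=f(\cdot\,;z)$ and $v:=f(\cdot\,;z')$, where
\[
f(x;z)=\sum_{S\subseteq\{1,\dots,n\},\ |S|\le d}f_S\bigl(x;(z_i)_{i\in S}\bigr)
\]
and each $f_S$ is continuous in $x$ and measurable in the data.
\end{definition}

\begin{definition}
In the \emph{Gaussian model of order $d$}, $z$ and $u$ are independent standard
Gaussian vectors in $\R^n$ and $z':=z\cos\alpha+u\sin\alpha$, where
$0<\alpha<\pi/2$ and $\eps=1-\cos\alpha$. The objectives are
$w:=f(\cdot\,;z)$ and $v:=f(\cdot\,;z')$, where $f(x;z)$ is a polynomial of
degree at most $d$ in $z$ whose coefficients are continuous in $x$.
\end{definition}

With $f(x;z)=z^Tx$, these include the componentwise replacement model and the
first probability distribution of \cite{GT}. We begin with what no general bound
can beat.

\begin{theorem}\label{lower}
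There is an absolute constant $c>0$ with the following property. Let
$0<t\le1/169$, $0<d\alpha\le13\sqrt t$ and $\eps=1-\cos\alpha$. Then each model
of order $d$ has an instance, with $C$ the unit disc, in which
\[
P(\slos(v,w)>t)\ge c\,d\sqrt{\eps/t}.
\]
In particular, if $d\alpha\le1$, some instance has
$E\,\slos(v,w)\ge c\,d\sqrt\eps/13$.
\end{theorem}

\begin{proof}
Start with the Gaussian model for $n=2$, viewing $z,u,z'$ as complex numbers.
Put $\kappa:=d\alpha/(13\sqrt t)$, so that $d\alpha\le\kappa\le1$, and
\[
f(x;z):=x_1\operatorname{Re}z^d+\kappa\,x_2\operatorname{Im}z^d.
\]
By rotational invariance, $\tau:=d\arg z$ is uniform modulo $2\pi$ and
independent of $u/z$. Let $\psi:=\arg(z'/z)=\arg(\cos\alpha+(u/z)\sin\alpha)$.
With an absolute probability $c_0>0$, the real part of $u/z$ lies in $[0,0.2]$
and its imaginary part in $[0.8,1]$. Since $\alpha\le1$, we then have
$0.6\tan\alpha\le\tan\psi\le\tan\alpha$, and so $\alpha/2\le\psi\le\alpha$.

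The objectives $w$ and $v$ point in the directions $\Theta(\tau)$ and
$\Theta(\tau+d\psi)$, where $\Theta(\tau)$ is a continuous argument of
$\cos\tau+i\kappa\sin\tau$. This function is increasing, satisfies
$\Theta(\tau+\pi)=\Theta(\tau)+\pi$, and has
\[
\Theta'(\tau)=\frac{\kappa}{\cos^2\tau+\kappa^2\sin^2\tau}\ge\frac1{2\kappa}
\qquad\text{for }|\tau-\pi/2|\le\kappa.
\]
With probability at least $c_0\kappa/\pi$, we have both
$\psi\in[\alpha/2,\alpha]$ and $\tau\in[\pi/2-\kappa,\pi/2]$ modulo $\pi$. The
angle $\omega$ between the objectives then lies between
$d\alpha/(4\kappa)=13\sqrt t/4$ and $\pi$, and the scaled loss is
$\sin^2(\omega/2)\ge\omega^2/\pi^2>t$. As $\alpha\ge\sqrt{2\eps}$, this gives
the bound.

For the resampling model, replace the two Gaussian coordinates by normalized
sums of many independent random signs. Then $f$ has order $d$. By the central
limit theorem the true and nominal sums converge jointly in distribution to
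$(z,z')$. The event that both objectives are nonzero and the scaled loss exceeds
$t$ is open, so the bound persists with $c$ halved. The last claim is the case
$t=1/169$.
\end{proof}

For $d=1$ the Gaussian example is a linear objective over an ellipse. Its
expected scaled loss can thus be of order $\alpha$, although the ratio of
expectations computed in \cite{GT} is of order $\alpha^2$.

\section{Probabilistic Analysis: The Mean}

We first move both models to the cube $\Omega:=\{-1,1\}^m$. For $s\in\Omega$,
let $s^j$ be $s$ with coordinate $j$ reversed. The degree of a function on
$\Omega$ is that of its multilinear expansion. The resampling part of the next
lemma is the block construction of \cite{Peres}.

\begin{lemma}\label{cube}
In either model of order $d$, let $m:=\lfloor1/\eps\rfloor$. There is a random
family of objectives $(w_s)_{s\in\Omega}$ such that $s\mapsto w_s(x)$ has degree
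at most $d$ for every $x\in C$, and $(w_s,w_{s^j})$ is distributed as $(v,w)$
for every $s$ and $j$.
\end{lemma}

\begin{proof}
We take $w_s:=f(\cdot\,;z(s))$ for suitable data $z(s)$.

In the resampling model, assign the items independently to blocks
$0,1,\dots,m$, each of the blocks $1,\dots,m$ having probability $\eps$. Draw
independent copies $z^+$ and $z^-$ of the data. Let $z(s)_i:=z_i^-$ if item $i$
lies in a block $j\ge1$ with $s_j=-1$, and $z(s)_i:=z_i^+$ otherwise. Each term
of $f$ then depends on at most $d$ signs, and reversing $s_j$ redraws exactly
block $j$.

In the Gaussian model, take independent standard Gaussian vectors $u_0$ and
$u_{j,\pm1}$, and let
$z(s):=\sqrt{1-m\eps}\,u_0+\sqrt\eps\sum_{j=1}^mu_{j,s_j}$. This is affine in
$s$, and $z(s),z(s^j)$ are jointly Gaussian and standard, with cross-covariance
$(1-\eps)I$.
\end{proof}

Next we remove the feasible region from the problem.

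\begin{definition}
An \emph{envelope of degree $d$} on $\Omega$ is a family $(q_s)_{s\in\Omega}$ of
real functions of degree at most $d$ such that
\[
g(s):=q_s(s)>0\quad\text{and}\quad|q_s(y)|\le g(y)\qquad\text{for all }s,y\in\Omega.
\]
Its loss function is $L(s,y):=1-q_s(y)/g(y)\in[0,2]$.
\end{definition}

\begin{lemma}\label{env}
For every realization of the family in Lemma \ref{cube} and every
$\eta\in(0,1)$, there is an envelope of degree $d$ with
$L(s,y)\ge(1-\eta)\,\slos(w_s,w_y)$ for all $s,y$.
\end{lemma}

\begin{proof}
If all ranges vanish, take $q_s\equiv1$. Otherwise let $g_0$ be $\eta$ times the
least positive range. If $\ran(w_s)=0$, take $q_s\equiv g_0$. If $\ran(w_s)>0$,
let $x^+:=x_{w_s}$, let $x^-$ minimize $w_s$, and take
$q_s(y):=w_y(x^+)-w_y(x^-)$. This is an envelope with
$g(y)=\max\{\ran(w_y),g_0\}$.

The inequality is trivial if $\ran(w_y)=0$, so assume $g(y)=\ran(w_y)$. If
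$\ran(w_s)=0$, then $L(s,y)\ge1-\eta$, which suffices. Otherwise
\[
g(y)-q_s(y)=[\max(w_y)-w_y(x^+)]+[w_y(x^-)-\min(w_y)]\ge\los(w_s,w_y).\qedhere
\]
\end{proof}

Fix an envelope. We use the following construction from \cite{OAI}. In
$\R^\Omega$ with its standard inner product, let
$V_k:=\{\sqrt g\,p:\deg p\le k\}$, with $V_k:=\{0\}$ for $k<0$. Let $\Pi_k$ be
the orthogonal projection onto $V_k$, and set
\[
A:=\sum_{k=0}^{m-1}\bigl(\tfrac12I-\Pi_k\bigr).
\]
On $W_k:=V_k\cap V_{k-1}^\perp$, which has dimension $\binom mk$, the symmetric
matrix $A$ has eigenvalue $k-m/2$. Hence $\operatorname{tr}A=0$ and
$\sum_{s,y}A_{sy}^2=m2^m/4$. The next lemma is proved in \cite[Section 4]{OAI};
we include the argument for completeness.

\begin{lemma}\label{edges}
We have $4A_{sy}^2\le1$ for $s\ne y$, and
$\sum_s\sum_j(1-4A_{s,s^j}^2)\le8\sum_sA_{ss}^2$.
\end{lemma}

\begin{proof}
Let $Z_j$ be multiplication by the $j$th coordinate. It is symmetric and maps
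$V_k$ into $V_{k+1}$, so it maps $W_k$ into $W_{k-1}+W_k+W_{k+1}$. Let $U$ be
the unitary matrix acting as $i^k$ on $W_k$. Comparing blocks gives
\[
UZ_jU^*-U^*Z_jU=2i(AZ_j-Z_jA),
\]
so $AZ_j-Z_jA$ has operator norm at most $1$. Its entries are
$A_{sy}(y_j-s_j)$, which proves the first claim. Summing the squared entries
over $j$ as well, we find
\[
4\sum_{s,y}\operatorname{dist}(s,y)A_{sy}^2\le m2^m=4\sum_{s,y}A_{sy}^2,
\]
where dist is Hamming distance. Thus the pairs at distance at least $2$
contribute at most $\sum_sA_{ss}^2$ to $\sum_{s,y}A_{sy}^2$. The pairs at
distance $1$ therefore contribute at least $m2^m/4-2\sum_sA_{ss}^2$.
\end{proof}

The proof in \cite{OAI} continues by building a coupling from one orthogonal
matrix, given by the signs of one polynomial. An envelope supplies no such
matrix. It gives a separate contraction for each vertex, so we estimate $A$ one
column at a time. For $-d\le k\le m-1$, put $k':=m-d-1-k$, which runs over the
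same set, and
\[
\Delta_k(s):=1-(\Pi_k)_{ss}-(\Pi_{k'})_{ss}.
\]

\begin{lemma}\label{point}
For every $s\in\Omega$, all $\Delta_k(s)$ are nonnegative, and
\begin{equation}\label{pointeq}
2(2A_{ss}+d)^2+4\sum_{j=1}^mA_{s,s^j}^2L(s,s^j)
\le2\Bigl(\sum_{k=-d}^{m-1}\sqrt{\Delta_k(s)}\Bigr)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $e$ be the unit coordinate vector at $s$, let $\chi(y):=\prod_jy_j$, and let
$F$ be the diagonal matrix with $F_{yy}:=\chi(s)\chi(y)q_s(y)/g(y)$. Then $Fe=e$
and $|F_{yy}|\le1$, so $[\xi]:=(\xi^T(I+F)\xi)^{1/2}$ is a seminorm. If
$\deg p\le k$ and $\deg p'\le k'$, then $pp'q_s$ has degree less than $m$, and
\begin{equation}\label{orth}
(\sqrt g\,p)^TF(\sqrt g\,p')=\chi(s)\sum_y\chi(y)p(y)p'(y)q_s(y)=0.
\end{equation}

We claim that $\xi_k:=(I-\Pi_k-\Pi_{k'})e$ satisfies $[\xi_k]^2\le2\Delta_k(s)$.
By symmetry assume $k\le k'$. Decompose $e=a+b+c$ orthogonally, with
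$a:=\Pi_ke$ and $b:=(\Pi_{k'}-\Pi_k)e$. Then $\xi_k=c-a=e-(2a+b)$, and
$\|\xi_k\|^2=1-\|b\|^2$. Since $a\in V_k$ and $a,b\in V_{k'}$, (\ref{orth})
gives $a^TFa=a^TFb=0$. Using $Fe=e$, we obtain
\[
\xi_k^TF\xi_k=1-2(2\|a\|^2+\|b\|^2)+b^TFb\le1-4\|a\|^2-\|b\|^2.
\]
Hence $[\xi_k]^2\le2(1-2\|a\|^2-\|b\|^2)=2\Delta_k(s)$, as claimed.

Now $\sum_k\xi_k=(2A+dI)e$, so by the triangle inequality $[(2A+dI)e]^2$ is at
most the right side of (\ref{pointeq}). But $[(2A+dI)e]^2$ is a sum of
nonnegative terms indexed by $y\in\Omega$. Since $1+F_{ss}=2$ and
$1+F_{s^js^j}=L(s,s^j)$, the terms for $s$ and its neighbors form the left side.
\end{proof}

\begin{proposition}\label{meanprop}
For every envelope of degree $d$ on $\{-1,1\}^m$, and independent uniform $s$
and $j$, we have $E\,L(s,s^j)\le14d/\sqrt m$.
\end{proposition}

\begin{proof}
As $L\le2$, we may assume $\sqrt m>7d$. Let $H$ be the mean over $s$ of the left
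side of (\ref{pointeq}). Since $EA_{ss}=0$, we have
$4EA_{ss}^2\le E(2A_{ss}+d)^2$. Lemma \ref{edges} and $L\le2$ then give
\[
E\sum_jL(s,s^j)\le4E\sum_jA_{s,s^j}^2L(s,s^j)+16EA_{ss}^2\le2H.
\]

Let $B$ be binomial with parameters $m$ and $1/2$. Taking traces,
\[
E\Delta_k(s)=1-P(B\le k)-P(B\le k')=P(k<B\le k+d)=d\,p_k,
\]
where $(p_k)$ is the distribution of $B$ minus an independent uniform element of
$\{1,\dots,d\}$. Let $\bar k$ be its mean and
$\sigma^2=m/4+(d^2-1)/12$ its variance. By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_k\sqrt{p_k}\Bigr)^2
\le\sum_kp_k\Bigl(1+\frac{(k-\bar k)^2}{\sigma^2}\Bigr)
\sum_k\Bigl(1+\frac{(k-\bar k)^2}{\sigma^2}\Bigr)^{-1}\le2(1+\pi\sigma).
\]
Lemma \ref{point} and Minkowski's inequality now yield
$H\le2(\sum_k\sqrt{d\,p_k})^2\le4d(1+\pi\sigma)$. Finally, $\sqrt m>7d$ implies
$\sigma\le0.502\sqrt m$ and $1+\pi\sigma\le1.75\sqrt m$, so that
$2H\le14d\sqrt m$.
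\end{proof}

\begin{theorem}\label{mean}
In either model of order $d$, for every compact $C$ and every rule
$v\mapsto x_v$,
\[
E\,\slos(v,w)\le15\,d\sqrt\eps.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{env} and Proposition \ref{meanprop} to each realization of the
family in Lemma \ref{cube}, let $\eta\to0$, and take expectations. This gives
the bound $14d/\sqrt m$. We may assume $\eps<1/225$, and then
$m\ge224/(225\eps)$.
\end{proof}

\section{Probabilistic Analysis: The Tail}

Markov's inequality and Theorem \ref{mean} only show that the scaled loss is
typically $O(\sqrt\eps)$. To reach $O(\eps)$, we bound a ratio of expectations
on every face of the cube, and then show that the denominator rarely collapses
when we pass to a smaller face.

In this section $K$ denotes a positive constant depending only on $d$, whose
value may change from one occurrence to the next, and $\theta:=2(d+1)$. An
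\emph{$r$-face} $Q$ of $\Omega$ is obtained by fixing all coordinates outside a
set $T(Q)$ of size $r\ge1$. Random faces and vertices are always uniform. Given
an envelope of degree $d$, put
\[
\mu(Q):=E_{s\in Q}\,g(s),\qquad
D(Q):=\sum_{j\in T(Q)}E_{s\in Q}\bigl[g(s^j)-q_s(s^j)\bigr].
\]
Every term in $D(Q)$ is nonnegative.

The first assertion below plays the role of the identity in \cite{GT}. The
second is the usual moment comparison for vector-valued polynomials. Both follow
by interpolation in the noise parameter, a standard device; see \cite{EI}.

\begin{lemma}\label{face}
For every face $Q$, we have $D(Q)\le K\mu(Q)$ and
$P_{y\in Q}(g(y)\ge\mu(Q)/2)\ge1/K$.
\end{lemma}

\begin{proof}
An envelope restricts to an envelope on $Q$, so assume $Q=\Omega$. Let $N_\rho$
be the operator that multiplies each monomial of degree $k$ by $\rho^k$. For
$0\le\rho\le1$ it preserves means and pointwise inequalities, and Bonami's
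inequality \cite[Chapter 9]{OD} states that
$\|N_\rho g\|_2\le\|g\|_{1+\rho^2}$, with norms taken under the uniform
distribution.

The function $R_s(\rho):=(N_\rho q_s)(s)$ is a polynomial of degree at most $d$,
with $|R_s(\rho)|\le(N_\rho g)(s)$ on $[0,1]$, and
\[
R_s(1)=g(s),\qquad2R_s'(1)=\sum_j\bigl[g(s)-q_s(s^j)\bigr].
\]
By Lagrange interpolation at $\rho_i:=i/(2d)$, $0\le i\le d$, both $R_s(1)$ and
$R_s'(1)$ are at most $K\sum_i(N_{\rho_i}g)(s)$. Since $Eg(s^j)=Eg(s)$, we get
$D(Q)=2ER_s'(1)\le K\mu(Q)$. By the inequalities of Bonami and H\"older, we also
get
\[
\|g\|_2\le K\|g\|_{3/2}\le K\|g\|_1^{1/3}\|g\|_2^{2/3}.
\]
Thus $\|g\|_2\le K\|g\|_1$, and the Paley--Zygmund inequality
$P(g\ge\|g\|_1/2)\ge\|g\|_1^2/(4\|g\|_2^2)$ completes the proof.
\end{proof}

We record the ratio of two values of $g$ by the antisymmetric angle
\[
\gamma(s,y):=\arctan\frac{g(s)}{g(y)}-\frac\pi4.
\]
For a direction $j$, let $s^+$ and $s^-$ be $s$ with coordinate $j$ set to $+1$
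and $-1$, and put $\gamma_j(s):=\gamma(s^+,s^-)$. Proposition \ref{meanprop},
applied to a second envelope, shows that the ratio in one direction changes
little when we move in another.

\begin{lemma}\label{persist}
Let $m\ge2$ and fix $j$. For uniform $s$ and uniform $i\ne j$,
\[
E\bigl(\gamma_j(s)-\gamma_j(s^i)\bigr)^2\le60d/\sqrt m.
\]
\end{lemma}

\begin{proof}
Work on the cube of the other $m-1$ coordinates. With $\psi:=\gamma_j+\pi/4$,
which lies in $(0,\pi/2)$, write
$(g(s^+),g(s^-))=G(s)(\sin\psi(s),\cos\psi(s))$, and define
\[
\tilde q_s(y):=\sin\psi(s)\,q_{s^+}(y^+)+\cos\psi(s)\,q_{s^-}(y^-).
\]
Then $\tilde q_s(s)=G(s)$ and $|\tilde q_s(y)|\le G(y)\cos(\psi(s)-\psi(y))$. So
this is an envelope of degree $d$, and its loss function is at least
$1-\cos(\psi(s)-\psi(y))\ge(\psi(s)-\psi(y))^2/3$. Proposition \ref{meanprop}
gives the bound $42d/\sqrt{m-1}\le60d/\sqrt m$.
\end{proof}

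On the other hand, degree $d$ does not allow large ratios to persist in $d+1$
directions at once. Combining these two facts shows that large ratios are rare.

\begin{proposition}\label{rangeprop}
For every envelope of degree $d$, a random $r$-face $Q$ and a random $s\in Q$,
\[
P\bigl(g(s)<\mu(Q)/(4\theta)\bigr)\le K\sqrt{r/m}.
\]
\end{proposition}

\begin{proof}
Let $\varphi(\gamma):=\max\{|\gamma|-(\arctan\theta-\pi/4),0\}^2$. Then
$\varphi(\gamma(s,y))\le1$, and it is positive exactly when $g(s)$ and $g(y)$
differ by a factor greater than $\theta$. Let $\beta(m)$ be the supremum of
$E\varphi(\gamma(s,s^j))$ over all envelopes of degree $d$ on $\{-1,1\}^m$. For
a face $Q$, let $\Phi(Q)$ be the mean of $\varphi(\gamma(s,y))$ over independent
$s,y\in Q$.

\emph{Step 1: for a random $r$-face,}
\begin{equation}\label{coarse}
E\,\Phi(Q)\le\beta(\lfloor m/r\rfloor).
\end{equation}
Choose $m':=\lfloor m/r\rfloor$ disjoint $r$-sets $T_1,\dots,T_{m'}$ of
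coordinates at random, and independent vertices $s',s''$. For
$\sigma\in\{-1,1\}^{m'}$, let $S(\sigma)$ agree with $s''$ on the sets $T_i$
with $\sigma_i=-1$, and with $s'$ elsewhere. Each coordinate of $S(\sigma)$
depends on at most one sign, so the functions $q_{S(\sigma)}\circ S$ form an
envelope of degree $d$ on $\{-1,1\}^{m'}$. Moreover, $S(\sigma)$ and
$S(\sigma^i)$ are distributed as two independent vertices of a random $r$-face.
This proves (\ref{coarse}).

\emph{Step 2: an inequality on one face.} Let $M:=512d^2$, suppose $m\ge M$, and
fix an $M$-face $Q$. For $j\in T(Q)$, consider the interval
$[\min_Q\gamma_j,\max_Q\gamma_j]$. Let $\ell_j$ be its length and $\gamma_j^*$
its distance from $0$. Then $|\gamma_j|\le\gamma_j^*+\ell_j$ on $Q$, so
\begin{equation}\label{split}
\varphi(\gamma(s,s^j))\le2\varphi(\gamma_j^*)+2\ell_j^2\qquad(s\in Q).
\end{equation}

At most $d$ directions have $\varphi(\gamma_j^*)>0$. For suppose that a set $J$
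of $d+1$ directions did. In each of them, $g$ falls by a factor greater than
$\theta$ along every edge of $Q$, always with the same orientation. So there is
a vertex $s\in Q$ with $g(s^B)\le\theta^{-|B|}g(s)$ for all $B\subseteq J$,
where $s^B$ is $s$ with the coordinates in $B$ reversed. Since $\deg q_s\le d$,
we have $\sum_{B\subseteq J}(-1)^{|B|}q_s(s^B)=0$. Hence
\[
g(s)\le\sum_{\emptyset\ne B\subseteq J}g(s^B)
\le\bigl((1+1/\theta)^{d+1}-1\bigr)g(s)\le(\sqrt e-1)g(s),
\]
which is impossible.

Also $\varphi(\gamma_j^*)\le4\Phi(Q)$ for every $j\in T(Q)$. To see this, we may
assume $\gamma_j^*>0$ and, by symmetry, that $g(s^+)\ge\lambda g(s^-)$
throughout $Q$, where $\lambda:=\tan(\gamma_j^*+\pi/4)$. For any $s,y\in Q$, the
ratios $g(s^+)/g(y^-)$ and $g(y^+)/g(s^-)$ have product at least $\lambda^2$.
For independent $s,y$ they have the same distribution, so each is at least
$\lambda$ with probability at least $1/2$. They do not depend on $s_j$ or $y_j$,
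and $s_j\ne y_j$ with probability $1/2$. Thus $|\gamma(s,y)|\ge\gamma_j^*$ with
probability at least $1/4$.

Finally, any two vertices of $Q$ are joined by a path of at most $M$ edges, so
the Cauchy--Schwarz inequality gives
\begin{equation}\label{osc}
\ell_j^2\le M2^M\sum_{i\in T(Q)\setminus\{j\}}
E_{s\in Q}\bigl(\gamma_j(s)-\gamma_j(s^i)\bigr)^2.
\end{equation}

\emph{Step 3: the recursion.} Average (\ref{split}) over $s\in Q$, over
$j\in T(Q)$ and over $Q$. The first term on the right contributes at most
$(8d/M)E\,\Phi(Q)$. By (\ref{osc}) and Lemma \ref{persist}, the second
contributes at most $K_1/\sqrt m$, where $K_1:=120dM^22^M$. With (\ref{coarse}),
we obtain
\[
\beta(m)\le\frac{8d}M\,\beta(\lfloor m/M\rfloor)+\frac{K_1}{\sqrt m}\qquad(m\ge M).
\]
We have $\lfloor m/M\rfloor\ge m/(2M)$ and $(8d/M)\sqrt{2M}=1/2$, while
$\beta\le1$ always. By induction,
$\beta(m)\le\max\{\sqrt M,2K_1\}/\sqrt m$ for all $m\ge1$.

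Now let $Q$ be a random $r$-face and $s,y\in Q$ independent. If
$g(y)\ge2\theta g(s)$, then
$\varphi(\gamma(s,y))\ge(\arctan2\theta-\arctan\theta)^2$. So (\ref{coarse})
gives $P(g(y)\ge2\theta g(s))\le K\sqrt{r/m}$. Conditional on any $Q$ and $s$
with $g(s)<\mu(Q)/(4\theta)$, this event has probability at least $1/K$ by Lemma
\ref{face}. The proposition follows.
\end{proof}

\begin{proposition}\label{tailprop}
For every envelope of degree $d$ on $\{-1,1\}^m$, independent uniform $s$ and
$j$, and $0<t\le1$, we have $P(L(s,s^j)>t)\le K/\sqrt{mt}$.
\end{proposition}

\begin{proof}
Let $h(r)$ be the mean of $D(Q)/\mu(Q)$ over $r$-faces. We first show that
\begin{equation}\label{decay}
h(r)\le K\sqrt{r/m}\qquad(1\le r\le m).
\end{equation}
Put $\Lambda:=(16\theta)^2$. If $\Lambda r>m$, then (\ref{decay}) follows from
Lemma \ref{face}. Otherwise choose a random $\Lambda r$-face $Q'$ and a random
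$r$-face $Q$ inside it. Then $E[D(Q)\mid Q']=D(Q')/\Lambda$.

Call the pair \emph{bad} if $\mu(Q)<\mu(Q')/(8\theta)$. For a bad pair, Markov's
inequality shows that at least half the vertices $s\in Q$ have
$g(s)\le2\mu(Q)<\mu(Q')/(4\theta)$. Given $Q'$, a random vertex of $Q$ is
uniform in $Q'$. So by Proposition \ref{rangeprop} the pair is bad with
probability at most $K\sqrt{\Lambda r/m}$. We use $D(Q)/\mu(Q)\le K$ for bad
pairs and $D(Q)/\mu(Q)\le8\theta D(Q)/\mu(Q')$ for the rest, and find
\[
h(r)\le\frac{8\theta}\Lambda\,h(\Lambda r)+K\sqrt{r/m}.
\]
Since $8\theta/\sqrt\Lambda=1/2$, the quantity $\bar h(r):=h(r)\sqrt{m/r}$
satisfies $\bar h(r)\le\bar h(\Lambda r)/2+K$. Downward induction on $r$ proves
(\ref{decay}).

We may assume $mt\ge1$, so that $r:=\lceil1/t\rceil\le m$. Generate $(s,j)$ by
choosing a random $r$-face $Q$, then $s\in Q$ and $j\in T(Q)$. If $L(s,s^j)>t$,
then
\[
g(s^j)<\frac{\mu(Q)}{4\theta}\qquad\text{or}\qquad
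\frac{g(s^j)-q_s(s^j)}{\mu(Q)}>\frac t{4\theta}.
\]
The first event has probability at most $K\sqrt{r/m}$ by Proposition
\ref{rangeprop}. The ratio in the second is nonnegative with mean $h(r)/r$, so
that event has probability at most $4\theta h(r)/(rt)\le4\theta h(r)$. Now apply
(\ref{decay}) and $r\le2/t$.
\end{proof}

\begin{theorem}\label{tail}
There is a constant $K_d$, depending only on $d$, such that in either model of
order $d$, for every compact $C$, every rule $v\mapsto x_v$ and every $t>0$,
\[
P(\slos(v,w)>t)\le K_d\sqrt{\eps/t}.
\]
\end{theorem}

\begin{proof}
We may assume $t<1$. For each realization of the family in Lemma \ref{cube}, use
Lemma \ref{env} with $\eta=1/2$ and Proposition \ref{tailprop} with threshold
$t/2$. Then take expectations and note that $m\ge1/(2\eps)$.
\end{proof}

\section{Discussion and applications}

By Theorems \ref{lower} and \ref{mean}, the largest possible expected scaled
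loss is within absolute constant factors of $d\sqrt\eps$ whenever $d\alpha\le1$.
In particular, some limit on the order is necessary. For each fixed $d$,
Theorems \ref{lower} and \ref{tail} likewise determine the worst tail, over the
range of $t$ and $\alpha$ in Theorem \ref{lower}. We have not determined the
growth of $K_d$: the proof gives $2^{O(d^2)}$, while the examples force only
linear growth.

The convention on ties cannot be dropped when the data have atoms. Let $C$
consist of the $2n$ signed coordinate vectors in $\R^n$, and let $f(x;z)=z^Tx$
with independent random signs $z_i$. Every coordinate supplies a nominal
maximizer. As soon as one sign has changed, the worst of these maximizers has
scaled loss $1$, and for fixed $\eps$ this happens with probability tending to
$1$ as $n\to\infty$. Breaking ties with independent randomness is allowed, as we
see by conditioning on it.

Our first application is to multi-criteria optimization, where a weighted sum of
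continuous criteria $c_1,\dots,c_k$ is maximized over a compact set. The
analysis in \cite{GT} requires each weight to be negative as often as positive.
Instead, take the Gaussian model of order $2$ with
\[
f(x;z):=\sum_{i=1}^k\bigl(z_{2i-1}^2+z_{2i}^2\bigr)c_i(x).
\]
The weights are independent exponential variables. After normalization, which
changes neither the maximizers nor the scaled loss of a given solution, the true
and nominal weight vectors are both uniform on the simplex, and every weight is
perturbed. Whatever the criteria and however many there are, the expected scaled
loss is at most $30\sqrt{1-\cos\alpha}\le22\alpha$. With probability at least
$1-\delta$, the scaled loss is at most an absolute constant times
$\alpha^2/\delta^2$. Independent positive weights with any other distributions,
each redrawn with probability $\eps$, are covered by the resampling model of
order $1$.

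The second application is to objectives whose coefficients are dependent because
they are computed from common observations. Given independent return vectors
$z_1,\dots,z_n$ and a risk aversion $\lambda$, the sample mean--variance
objective
\[
f(x;z)=\frac1n\sum_iz_i^Tx-\frac\lambda{n(n-1)}\sum_{i<l}\bigl((z_i-z_l)^Tx\bigr)^2
\]
has order $2$. So do pairwise ranking scores over a finite class of rankers, and
the weight of a tour, cut or matching on independently placed points of a metric
space. In each case, suppose every observation is redrawn with probability
$\eps$ and the problem is solved again. With probability at least $1-\delta$,
the new solution is within an $O(\eps/\delta^2)$ fraction of the range of being
optimal for the original problem. The implied constant is absolute. It is
unaffected by the dimension, by cardinality or other nonconvex constraints, and
by tails so heavy that the expected loss and the expected range are both
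infinite.

\end{document}
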